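\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,tcolorbox}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\chat}{\widehat{c}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cover}

\title{Learning Convex, Nearly Round Confidence Sets\\ as Small as the Best Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given samples from an arbitrary distribution over $\R^d$, we want a set of probability at least $\delta$ whose volume is comparable to that of the smallest Euclidean ball of probability $\delta+\gamma$. For fixed $\delta$ and $\gamma$, Gao, Shan, Srinivas and Vijayaraghavan (2025) use $O(d^2)$ samples to find an ellipsoid within a factor $\exp(\widetilde O(\sqrt d))$ of this volume. They ask whether a constant factor is possible.

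Our main result is that the loss in volume can be removed entirely, \emph{by a convex set that is almost a ball}. For every fixed $\gamma$, we find in polynomial time a convex body that is no larger than the best ball and whose principal curvatures all agree up to a factor $1+(\log d)^{-\Omega(\gamma^2)}$. Under the randomized Exponential Time Hypothesis, this factor cannot be improved to $1+(\log d)^{-1-a}$ for any $a>0$.

We also determine how volume trades off against sample size. From $n$ samples, in time polynomial in $n$ and $d$ alone, we find one ellipsoid within a factor $\exp(O_\gamma(1+d/n))$ of the best ball. The term $d/n$ is necessary for every learner, whatever its running time or output shape. In particular, $O_\gamma(\sqrt d)$ samples suffice for the earlier guarantee.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $\D$ be an arbitrary distribution over $\R^d$, $d\ge2$, and let $\delta\in(0,1)$ be a coverage level. The minimum volume set problem is
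\[
\min\ \vol(S)\qquad\text{s.t.}\qquad \D(S)\ge\delta .
\]
It underlies level set estimation, anomaly detection and conformal prediction. Without assumptions on $\D$, finitely many samples only allow us to compete with a restricted family of sets. We follow \citet{GSSV} and take the family of Euclidean balls.

\begin{tcolorbox}
\textbf{Competing with Euclidean balls.} Fix a slack $\gamma\in(0,1-\delta]$, and let $B^\star$ be a smallest ball with $\D(B^\star)\ge\delta+\gamma$. A set $S$ is \emph{$\Gamma$-competitive} if
\[
\D(S)\ge\delta\qquad\text{and}\qquad \vol(S)^{1/d}\le\Gamma\cdot\vol(B^\star)^{1/d}.
\]
The task is to compute such a set from i.i.d.\ samples of $\D$. We call $\Gamma^d$ the \emph{volume ratio}.
\end{tcolorbox}

\paragraph{Proper and improper learning.} A proper learner must output a ball. For fixed $\delta,\gamma$, coreset methods do this in polynomial time with volume ratio $\exp(\widetilde O(d/\log d))$ \citep{BHI,Ding}. The main theorem of \citet{GSSV} outputs an ellipsoid instead. From $O(d^2/\gamma^2)$ samples it obtains the volume ratio
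\begin{equation}\label{eq:old}
\exp\big(O(d^{1/2+o(1)}/(\gamma\delta))\big).
\end{equation}
That paper leaves open whether any efficient learner achieves a constant ratio.

\paragraph{How improper must the learner be?} The shape of a confidence set matters as well as its volume. A user who has to optimize over the set, for instance to guard against every outcome in it, needs it to be convex. We therefore ask how far from a ball the output must be in order to match $\vol(B^\star)$.

For $\eta\in(0,1)$, call a nonempty set $K$ \emph{$\eta$-round} if $K=\{x:F(x)\le0\}$ for a $C^2$ function $F$ with
\[
(1-\eta)I\preceq\tfrac12\nabla^2F(x)\preceq(1+\eta)I\qquad\text{for all }x\in\R^d .
\]
Such a set is convex, and setting $\eta=0$ gives exactly the balls. If $z$ minimizes $F$ and $R^2=-F(z)$, then Taylor's theorem gives
\begin{equation}\label{eq:sandwich}
B\big(z,R/\sqrt{1+\eta}\big)\subseteq K\subseteq B\big(z,R/\sqrt{1-\eta}\big).
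\end{equation}
When $R>0$ and $\eta\le1/2$, every principal curvature at every boundary point is $(1\pm O(\eta))/R$.

\subsection{Our Results}

Our main theorem shows that a vanishing departure from roundness is enough to reach $\Gamma=1$.

\begin{theorem}[Nearly round sets with no loss in volume]\label{thm:main}
There is an algorithm that, given $\delta,\gamma,\eta$ and $d^{O(1/\gamma^2)}$ samples from an arbitrary distribution $\D$, outputs with probability at least $0.99$ an $\eta$-round set $K=\{F\le0\}$ such that
\[
\D(K)\ge\delta\qquad\text{and}\qquad\vol(K)\le\vol(B^\star).
\]
The function $F$ is an explicit piecewise polynomial. The running time is
\[
d^{O(1/\gamma^2)}\cdot\exp\big(O_\gamma(\eta^{-O(1/\gamma^2)})\big).
\]
In particular, for fixed $\gamma$ the time is polynomial in $d$ for some $\eta=(\log d)^{-\Omega(\gamma^2)}$.
\end{theorem}

See Section~\ref{sec:round} for the proof. By \eqref{eq:sandwich}, $K$ lies between two concentric balls whose radii have ratio $1+o(1)$. No learner can guarantee a volume ratio below $1-\gamma$, as the uniform distribution on a ball with $\delta=1-\gamma$ shows.

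\paragraph{Ellipsoids from few samples.} The exponent of $d$ in Theorem~\ref{thm:main} depends on $\gamma$, whereas that of \citet{GSSV} does not. Our second theorem keeps their output class and their fully polynomial running time. It improves both the volume and the sample size.

\begin{theorem}[Volume against sample size]\label{thm:ellipsoid}
There is an absolute constant $C$ and an algorithm that, given $n\ge C\gamma^{-2}\log(2/\gamma)$ samples from an arbitrary distribution $\D$, runs in time $\mathrm{poly}(n,d)$ and outputs with probability at least $0.99$ an ellipsoid $\widehat E$ such that
\[
\D(\widehat E)\ge\delta\qquad\text{and}\qquad
\vol(\widehat E)\le\exp\Big(O\Big(\frac1{\gamma^2}+\frac{d}{\gamma^4n}\Big)\Big)\vol(B^\star).
\]
\end{theorem}

See Section~\ref{sec:ellipsoid}. For fixed $\gamma$, the ratio \eqref{eq:old} is thus attained with $O(\sqrt d)$ samples in place of $O(d^2)$, and $O(d)$ samples give a constant ratio.

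\subsection{Limits on Roundness and Sample Size}

Inverse polylogarithmic roundness is the right regime for Theorem~\ref{thm:main}. We do not determine the best exponent of $\log d$.

\begin{theorem}[Hardness of rounder sets]\label{thm:hard}
There are constants $\delta,\gamma>0$ for which the following holds for every $a>0$. Suppose a polynomial time learner outputs, with probability at least $0.9$, an $\eta$-round, $(1+\eta)$-competitive set with a polynomial time membership test.
\begin{enumerate}[(a)]
\item If $\eta\le d^{-a}$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\item If $\eta\le(\log d)^{-1-a}$, then the randomized Exponential Time Hypothesis (ETH) is false.
\end{enumerate}
\end{theorem}

The term $d/n$ in Theorem~\ref{thm:ellipsoid} is needed even with unlimited computation.

\begin{theorem}[Sample lower bound]\label{thm:samples}
Let $d$ be sufficiently large and $1\le n\le\delta d/48$. Suppose a learner uses $n$ samples and, for every $\D$, outputs with probability at least $0.9$ a measurable set of coverage at least $\delta$ and volume at most $V\cdot\vol(B^\star)$. Then $V\ge0.4\,\delta\exp(\delta d/(24n))$.
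\end{theorem}

Thus for fixed $\delta,\gamma$ and $1\ll n\ll d$, the optimal volume ratio is $\exp(\Theta(d/n))$, and an efficiently computable ellipsoid attains it. Both lower bounds are proved in Section~\ref{sec:lower}.

\subsection{Application to Conformal Prediction}

Every nonempty sublevel set of $F$ is $\eta$-round. Using $F$ as a conformity score therefore gives convex prediction sets.

\begin{theorem}[Nearly round conformal sets]\label{thm:conformal}
Let $0<\gamma\le\alpha<1$. From $Y_1,\dots,Y_{2n}$, with $n=d^{O(1/\gamma^2)}$, one can compute within the time bound of Theorem~\ref{thm:main} an $\eta$-round set $\widehat C$ with the following properties.
\begin{enumerate}[(a)]
\item If $Y_1,\dots,Y_{2n+1}$ are exchangeable, then $\Pr[Y_{2n+1}\in\widehat C]\ge1-\alpha$.
\item If they are i.i.d.\ from $\D$, then with probability at least $0.98$, $\widehat C$ has volume at most that of every ball of probability at least $1-\alpha+\gamma$.
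\end{enumerate}
\end{theorem}

\subsection{Prior and Related Algorithmic Approaches}

\paragraph{Confidence sets and dense balls.} The closest work is \citet{GSSV}, and to our knowledge \eqref{eq:old} is the best published guarantee against balls. We use three of its ideas: starting from coarse balls spanned by two samples, replacing the center by a mean, and stretching the output along a few bad directions. Its sequel \citep{GSSVb} competes with ellipsoids of condition number $\beta$. It achieves volume ratio $O(\beta)^{\theta d}$ while multiplying the miscoverage by $O(1/\theta)$, which does not improve \eqref{eq:old} at fixed coverage. \citet{BES} proved that the densest ball is NP-hard to approximate within some constant factor in coverage. \citet{GSSV} state hardness results for proper learning with $\Gamma=1+d^{-a}$, assuming $\mathrm P\ne\mathrm{NP}$ without slack and the Small Set Expansion hypothesis with slack. We prove Theorem~\ref{thm:hard} by a separate reduction.

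\paragraph{Moment matching and outlier removal.} Sandwiching polynomials show that low moments determine halfspace probabilities \citep{DGJSV}, and this is the basis of testable learning \citep{RV,GKK}. We construct ours from Taylor expansions of band-limited functions, as in \citet{KNW}. Polynomial filters that remove the non-Gaussian part of a data set appear in \citet{DKS} and, for arbitrary distributions, in \citet{GSSVas}. Those algorithms may discard the filtered points or abstain on them. We have to \emph{cover} them, while barely changing the curvature of a ball.

\paragraph{Proper learning and rounding.} Proper agnostic learners for Gaussian halfspaces search a low-dimensional subspace \citep{DKKTZ,TV}. Our choice between rounding and moving along one of a few directions is in the same spirit, and also resembles global correlation rounding \citep{BRS}. Spreading out a pseudo-distribution by minimizing a norm of its moments is a device from list-decodable learning \citep{KKK}. The sum-of-logarithms objective in Lemma~\ref{lem:form} is modeled on that of \citet{EG}.

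\section{Technical Overview}

We write $|x|$ for the Euclidean norm, $\|x\|_A=(x^\top Ax)^{1/2}$, and $\#X$ for the size of a multiset. Constants in $O_\gamma(\cdot)$ depend only on $\gamma$. We count real arithmetic operations and treat eigendecompositions as exact. Convex programs are solved only to a stated additive accuracy. Throughout,
\[
\eps=\gamma/20 .
\]

Rescale so that the optimal radius is about $\sqrt d$. Adding $t$ to the squared radius then multiplies the volume by about $e^{t/2}$. If $x\in B(c^\star,R^\star)$, $o$ is any point, and $u$ is a unit vector along $c^\star-o$, then
\begin{equation}\label{eq:basic}
|x-o|^2\le(R^\star)^2+2\ip{x-o}{c^\star-o}-|c^\star-o|^2\le(R^\star)^2+\ip{x-o}{u}^2 .
\end{equation}
So the cost of using the wrong center is one squared projection in an unknown direction. We want to bound it by a known quadratic form $\|x-o\|_A^2$. The trace of $A$ will govern the added volume, and its operator norm will govern the change in curvature.

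\subsection{Controlling Every Direction with One Quadratic Form}

We first work with differences of points, which do not depend on the choice of center. Let $X$ be a multiset of $N$ points with diameter at most $4\sqrt d$, and let $1\le m\le d$ be an integer.

\begin{lemma}[A flat form dominates most directions]\label{lem:form}
In time $\mathrm{poly}(N,d)$ we can find an $m$-dimensional subspace $H$, with orthogonal projections $\Pi$ onto $H$ and $\Pi_\perp=I-\Pi$, and a matrix $A$ satisfying
\[
A=\Pi_\perp A\Pi_\perp+\Pi/m,\qquad 0\preceq A\preceq I/m,\qquad\tr A\le2,
\]
such that for every $u\perp H$,
\[
\frac1{N^2}\sum_{x,x'\in X}\frac{\ip{x-x'}{u}^2}{1+\|x-x'\|_A^2}\le4|u|^2 .
\]
\end{lemma}

\begin{proof}
Let $z=x-x'$ for a uniformly random pair, and let $L=16d$. Find $Q$ that maximizes the concave function $\Lambda(Q)=\E\log(1+z^\top Qz)$ over $\{0\preceq Q\preceq I/m,\ \tr Q\le1\}$ to within $1/(2L^2)$. The gradient $G=\E[zz^\top/(1+z^\top Qz)]$ satisfies $\ip GQ\le1$. Let $H$ be spanned by the top $m$ eigenvectors of $G$.

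The matrix $\Pi/m$ is feasible. Along the segment from $Q$ to $\Pi/m$, the second derivative of $\Lambda$ is at least $-L^2$. Moving a fraction $L^{-2}$ of the way gives
\[
\frac1{2L^2}\ge\frac{\ip G{\Pi/m-Q}}{L^2}-\frac1{2L^2}.
\]
Hence $\ip G{\Pi/m}\le2$, and so $u^\top Gu\le2|u|^2$ for $u\perp H$. Set $A=\Pi_\perp Q\Pi_\perp+\Pi/m$. The lemma follows because $z^\top Qz\le2\|\Pi_\perp z\|_Q^2+2\|\Pi z\|_Q^2\le2\|z\|_A^2$.
\end{proof}

Next we pass from differences to a center, which we call the \emph{pivot}. For $y\in X$, let $N_y$ consist of the $\lceil\eps N\rceil$ points of $X$ nearest to $y$ in $\|\cdot\|_A$. Let $\mu_y$ be their mean, and let $r_y=\max_{x\in N_y}\|x-y\|_A$.

\begin{lemma}[A local mean is a good pivot]\label{lem:pivot}
Fix $c^\star\in\R^d$. Let $y\in X$ minimize $1+r_y+\|\Pi(y-c^\star)\|_A$, and let $\rho$ be the minimum. Suppose that $\Pi_\perp o=\Pi_\perp\mu_y$ and $\|\Pi(o-c^\star)\|_A\le\rho/4$, and put $s(x)=1+\|x-o\|_A$. Then for each $u\perp H$, all but $2\eps N$ points $x\in X$ satisfy
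\[
s(x)\ge\rho/4\qquad\text{and}\qquad|\ip{x-o}{u}|\le(20/\eps)\,s(x)\,|u| .
\]
\end{lemma}

\begin{proof}
Both $\Pi$ and $\Pi_\perp$ are contractions for $\|\cdot\|_A$. Suppose that at least $\eps N$ points have $s(x)<\rho/4$. Any such point $y'$ has $r_{y'}\le\rho/2-2$ and $\|\Pi(y'-c^\star)\|_A\le\rho/2-1$. This contradicts the choice of $y$. So $X'=\{x\in X:s(x)\ge\rho/4\}$ omits fewer than $\eps N$ points.

For $x'\in N_y$ we have
\[
\|x'-o\|_A\le\|x'-y\|_A+\|\Pi_\perp(y-\mu_y)\|_A+\|\Pi(y-c^\star)\|_A+\rho/4\le9\rho/4 .
\]
Thus $1+\|x-x'\|_A\le10s(x)$ for $x\in X'$. Since $\ip{x-o}u=\ip{x-\mu_y}u$, Jensen's inequality and Lemma~\ref{lem:form} give
\[
\sum_{x\in X'}\frac{\ip{x-o}u^2}{s(x)^2}\le\frac{100}{\eps N}\sum_{x\in X'}\sum_{x'\in N_y}\frac{\ip{x-x'}u^2}{1+\|x-x'\|_A^2}\le\frac{400N}{\eps}|u|^2 .
\]
By Markov's inequality, at most $\eps N$ points of $X'$ violate the second bound.
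\end{proof}

\subsection{From a Good Pivot to a Nearly Round Set}

These lemmas and \eqref{eq:basic} place most inliers in a small ellipsoid. They also do so with a margin, which is why Theorem~\ref{thm:ellipsoid} needs far fewer samples than the VC-dimension of ellipsoids.

For Theorem~\ref{thm:main} we cannot afford a large constant added to the squared radius. We look for a set $\{x:|x-\chat|^2\le d+\nu+f(x)\}$, where $\nu$ is tiny, $f\ge0$ has a small Hessian, and $f$ vanishes near most of the sphere. Points with large $\|x-o\|_A$ are covered by a multiple of $\|x-o\|_A^2$ that is switched off where this form is small.

For the other points we keep a tentative center $c$. We solve a semidefinite program for a pseudo-distribution over the direction $v$ from $c$ to the true center. The objective rewards coverage and penalizes $\|\pE vv^\top\|_F^2$. There are three outcomes.
\begin{enumerate}[(i)]
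\item For many points $x$, the pseudo-moments of $\ip{x-c}v$ are far from Gaussian. We flag these points and make $f$ large on them. The key observation is that the penalty forces the pseudo-moments to vary slowly with $x$, so this costs almost no curvature.
\item The true direction correlates with a top eigenvector of $\pE vv^\top$. We branch over these few vectors and move $c$ closer to the true center.
\item Neither happens. Then a \emph{uniformly random} direction covers almost as many unflagged points as the true direction does.
\end{enumerate}
Finally, a shallow dent in a cap that holds few points pays for the volume added by $\nu$ and $f$.

\section{Finding Confidence Ellipsoids from Few Samples}\label{sec:ellipsoid}

\begin{tcolorbox}
\begin{center}\textbf{Algorithm} \textsc{Pivot\_Ellipsoid}\end{center}
\textbf{Input:} $n$ samples split into two halves, coverage $\delta$, slack $\gamma$\\
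\textbf{Output:} an ellipsoid $\widehat E$
\begin{enumerate}
\item Set $m=\lceil12800/\eps^2\rceil$. For each pair $Y_i,Y_j$ from the first half, list the candidate $(Y_i,I)$. If $Y_i\ne Y_j$ and $m\le d$, also do the following.
\begin{enumerate}
\item Translate and rescale so that $W=B(Y_i,|Y_i-Y_j|)$ becomes $B(0,2\sqrt d)$. Apply Lemma~\ref{lem:form} to the multiset $X$ of first-half samples in $W$.
\item Let $J=\Pi_\perp-\frac m2\Pi_\perp A\Pi_\perp+\frac1{1024}\Pi$. For each $y\in X$, list the candidate $(\Pi_\perp\mu_y+\Pi y,\ J)$, mapped back to the original coordinates.
\end{enumerate}
\item For each candidate $(z,J)$, take the smallest sublevel set of $\|x-z\|_J$ that contains a $\delta+\eps$ fraction of the second half. Return the one of least volume.
\end{enumerate}
\end{tcolorbox}

\begin{proof}[Proof of Theorem~\ref{thm:ellipsoid}]
There are $O(n^3)$ candidates, and the running time is polynomial. Apply the Dvoretzky--Kiefer--Wolfowitz inequality to each candidate. With probability $0.999$, the second half estimates the mass of every sublevel set of every candidate to within $\eps$. Then $\D(\widehat E)\ge\delta$, and it suffices to exhibit a small sublevel set of mass at least $\delta+2\eps$. Write $B^\star=B(c^\star,R^\star)$.

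\emph{A margin bound.} Condition on a pair $Y_i\ne Y_j$ and use its coordinates. Consider all functions
\[
\varphi(x)=\tfrac{\eps}{20}|\ip{x-o}u|+\rho/4-2\|x-o\|_A
\]
with $|o|\le4\sqrt d$, $|u|\le1$, $0\le\rho\le9\sqrt d$, $A\succeq0$ and $\tr A\le2$. For $t>0$, define the loss of $\varphi$ to be $0$ outside $B^\star$, to be $1$ on $B^\star\setminus W$, and to be $(\varphi-2)/t$ clipped to $[0,1]$ on $B^\star\cap W$.

Put $\tilde x=(x,\sqrt d)$, so that $|\tilde x|^2\le5d$ on $W$. Each of the three terms of $\varphi$ has the form $\pm|V\tilde x|$ with $\|V\|_F=O(1)$. For a standard Gaussian vector $g$,
\[
|V\tilde x|=\sqrt{\pi/2}\ \E|\ip{V^\top g}{\tilde x}|\qquad\text{and}\qquad\E|V^\top g|\le\|V\|_F .
\]
So each term is a mixture, of total weight $O(1)$, of functions $\pm|\ip w{\tilde x}|$ with $|w|=1$. By the contraction inequality, the losses have Rademacher complexity $O(\sqrt{d/n}/t)$. Take $t=C'\sqrt{d/n}/\eps$ for a large constant $C'$. With probability $1-e^{-\Omega(\eps^2n)}$, every expected loss is then at most its first-half average plus $\eps$ \citep[Chapter 26]{SSBD}. The two conditioned samples change the averages by only $O(1/n)$.

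The same conclusion holds for the indicator of $B^\star\setminus W$ by Hoeffding's inequality, also when $Y_i=Y_j$. By a union bound, with probability $0.999$ these statements hold for all pairs and the first half meets $B^\star$.

\emph{The good pair.} Take $Y_i\in B^\star$, and let $Y_j$ be the first-half sample in $B^\star$ farthest from it. Then $W$ has radius at most $2R^\star$ and mass at least $\delta+\gamma-\eps$. If $d<m$, or if the radius of $W$ is at most $R^\star$, the candidate $(Y_i,I)$ proves the theorem. Otherwise $\sqrt d\le R^\star\le2\sqrt d$ and $|c^\star|\le2\sqrt d$ in the rescaled coordinates.

Take $y,\rho$ from Lemma~\ref{lem:pivot}, and let $o=\Pi_\perp\mu_y+\Pi c^\star$. Let $u\perp H$ be the unit vector along $c^\star-o$, or $u=0$ if $o=c^\star$. These parameters define a function $\varphi$ in the class above. Lemma~\ref{lem:pivot} gives $\varphi\le2$ on all but a $2\eps$ fraction of $X$, so the expected loss is at most $3\eps$. Hence the points $x\in B^\star$ with $\varphi(x)\le2+t$ have mass at least $\delta+\gamma-3\eps$.

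\emph{These points lie in a small ellipsoid.} Fix such an $x$ and put $\sigma=2\|x-o\|_A+2+t$. Then $\rho\le4\sigma$ and $\ip{x-o}u^2\le400\sigma^2/\eps^2\le m\sigma^2/32$. Let $z=\Pi_\perp\mu_y+\Pi y$, $p=\Pi_\perp(x-o)=\Pi_\perp(x-z)$ and $q=\Pi(x-o)$. From \eqref{eq:basic} and $|z-o|^2\le m\rho^2$ we get
\[
|p|^2+|q|^2\le(R^\star)^2+m\sigma^2/32,\qquad|\Pi(x-z)|^2\le2|q|^2+32m\sigma^2 .
\]
Also $\sigma^2\le8\|p\|_A^2+8|q|^2/m+2(2+t)^2$. Therefore
\[
|p|^2+\frac{|\Pi(x-z)|^2}{1024}\le(R^\star)^2-\frac{|q|^2}2+\frac{m\sigma^2}{16}\le(R^\star)^2+\frac m2\|p\|_A^2+\frac{m(2+t)^2}8 .
\]
This says that $\|x-z\|_J^2\le(R^\star)^2+m(2+t)^2/8$.

The matrix $\frac m2\Pi_\perp A\Pi_\perp$ has norm at most $1/2$ and trace at most $m/2$. So $J\succ0$ and $-\ln\det J\le m+m\ln1024\le8m$. Since $(R^\star)^2\ge d$, this sublevel set has volume at most
\[
\exp\big(4m+m(2+t)^2/16\big)\vol(B^\star)=\exp\big(O(\gamma^{-2}+\gamma^{-4}d/n)\big)\vol(B^\star).\qedhere
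\]
\end{proof}

\section{\texorpdfstring{Finding Nearly Round Sets $(\Gamma=1)$-Competitive with Euclidean Balls}{Finding Nearly Round Sets Competitive with Euclidean Balls}}\label{sec:round}

We may assume that $\eta$ is below a small absolute constant. The following quantities depend only on $\gamma$; here $g\sim N(0,1)$:
\[
T=802/\eps^2,\qquad b=\sqrt{32T},\qquad t_1=2/\sqrt\eps,\qquad p_0=\tfrac12\Pr[g\ge t_1+2].
\]
The slack that we allow in the squared radius is $\nu=p_0\eta/96$.

\subsection{Slowly Varying Tests for Gaussian Moments}

\begin{lemma}[Polynomial majorants]\label{lem:major}
There are an integer $5\le k=O(\eps^{-2})$ and a number $1\le L=O_\gamma(1)$ with the following property. For every $t_0\in\R$, some polynomial $P\ge\mathbf 1_{[t_0,\infty)}$ of degree at most $2k$ satisfies $\E P(g)\le\Pr[g\ge t_0]+\eps$ and $\E P(g)^2\le L^2$.
\end{lemma}

\begin{proof}
Beurling's function $\mathsf B$ is entire of exponential type $2\pi$ and bounded on $\R$. It satisfies $\mathsf B\ge\operatorname{sgn}$ and $\int_\R(\mathsf B-\operatorname{sgn})=1$ \citep{Vaaler}. Thus $\phi(t)=\frac12(1+\mathsf B((t-t_0)/\eps))$ majorizes the indicator, and $\E\phi(g)\le\Pr[g\ge t_0]+\eps/4$. Bernstein's inequality for functions of exponential type gives $|\phi^{(j)}|\le C_0(2\pi/\eps)^j$ for an absolute constant $C_0$.

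Let $P$ be the Taylor polynomial of $\phi$ at $0$ of degree $2k-1$, plus the remainder bound $C_0(2\pi t/\eps)^{2k}/(2k)!$. Then $P\ge\phi$, and
\[
\E(P-\phi)(g)\le2C_0(2\pi^2/\eps^2)^k/k!\le\eps/4
\]
for a suitable $k=O(\eps^{-2})$. The coefficients of $P$ are $O_\gamma(1)$, which gives $L$. The unused $\eps/2$ lets us first round $t_0$ down to one of $O(1/\eps)$ Gaussian quantiles, taking $P=1$ for $-\infty$. So the algorithm needs only a fixed finite list of polynomials.
\end{proof}

A \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials in $v\in\R^d$ of degree at most $2k$ such that
\[
\pE1=1,\qquad\pE p^2\ge0\ \ (\deg p\le k),\qquad\pE[(|v|^2-1)p]=0\ \ (\deg p\le2k-2).
\]
These functionals form a bounded spectrahedron of description size $d^{O(k)}$, and they satisfy the Cauchy--Schwarz inequality. Each one annihilates the polynomials that vanish on the unit sphere, so it is a finite signed combination of evaluations at unit vectors. The matrix $\Sigma=\pE vv^\top$ is positive semidefinite with trace $1$. We also use the classical fact that nonnegative univariate polynomials and nonnegative binary forms are sums of squares.

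Let $h_j$ be the orthonormal Hermite polynomials. The \emph{score} of $\pE$ around $c$ is the polynomial
\[
\Phi_{\pE}(x)=\sum_{j=1}^{2k}\big(\pE\,h_j(\ip{x-c}v)\big)^2 .
\]

\begin{lemma}[Scores are typically small and vary slowly]\label{lem:score}
Let $\beta=\|\Sigma\|_F$.
\begin{enumerate}[(a)]
\item For $g\sim N(0,I)$, we have $\E\,\Phi_{\pE}(c+g)\le2k\beta$.
\item Wherever $\Phi_{\pE}\le1$, both $|\nabla\Phi_{\pE}|$ and $\|\nabla^2\Phi_{\pE}\|_{\rm op}$ are $O_\gamma(\beta^{1/(2k)})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For unit vectors $v,w$ we have $\E[h_j(\ip gv)h_j(\ip gw)]=\ip vw^j$. By bilinearity, the $j$th term of the score has mean $a_j=(\pE\otimes\pE)\ip vw^j$. Note that $a_0=1$ and $a_2=\beta^2\le1$.

A tensor product of positive semidefinite matrices is positive semidefinite. So $\pE\otimes\pE$ is nonnegative on squares of polynomials that have degree at most $k$ in each of $v$ and $w$. For unit vectors,
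\[
1-\ip vw^2=\sum_{l<l'}(v_lw_{l'}-v_{l'}w_l)^2 .
\]
Hence $a_{2i+2}\le a_{2i}$ for $0\le i<k$. Cauchy--Schwarz gives $a_{2i+1}^2\le a_{2i}a_{2i+2}$. Thus $a_j\le\beta$ for $1\le j\le2k$.

(b) Fix a unit vector $u$, and write $p=\ip{x-c}v$ and $q=\ip uv$. Since $\Phi_{\pE}(x)\le1$, we have $|\pE p^j|=O_\gamma(1)$ for $j\le2k$. On the sphere, $1-q^2$ is a sum of squares of linear forms. So $\pE q^{2i+2}\le\pE q^2\le\beta$ for $0\le i<k$. For $\theta>0$, the binary form $\theta p^{2i+2}+\theta^{-i}q^{2i+2}-p^{2i}q^2$ is nonnegative, as one sees by comparing $q^2$ with $\theta p^2$. Taking $\theta=\beta^{1/k}$ gives
\[
\pE\,p^{2i}q^2=O_\gamma(\beta^{1/k})\qquad(0\le i<k).
\]
The first derivative of $\pE h_j(p)$ in direction $u$ is a combination of terms $\pE[p^{i'}\cdot p^iq]$ with $i'\le k$ and $i<k$. The second derivative is a combination of terms $\pE[p^{i'}q\cdot p^iq]$ with $i,i'<k$. All of these terms are $O_\gamma(\beta^{1/(2k)})$ by Cauchy--Schwarz. The product rule and $|\pE h_j(p)|\le1$ finish the proof.
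\end{proof}

\subsection{Flagging, Moving and Rounding}

Let $\tau=\eps^2/L^2$. For a parameter $\lambda\ge4$, let $\omega=\eps/(4\lambda)$.

\begin{lemma}[Either move or round at random]\label{lem:flag}
Let $d\ge\lambda$ be sufficiently large in terms of $\gamma$. We are given a multiset $U_0$ of at most $n$ points, a center $c$, and $r\in[0,b]$. In time $\mathrm{poly}(n,d^k)$ we can compute
\begin{itemize}
\item a sum $\Phi$ of at most $1/\eps$ scores around $c$, each with $\beta\le2/\sqrt\lambda$,
\item a subset $U\subseteq U_0$ such that $\Phi\ge\tau$ on $U_0\setminus U$, and
\item a set $\mathcal E$ of at most $2/\omega$ unit vectors, empty if $r=0$,
\end{itemize}
with the following property. Write $\cov(z)=\frac1n\#\{x\in U:|x-z|^2\le d+\nu\}$, and let $\xi$ be a uniformly random unit vector. For every unit vector $u$, either $\ip ue>\sqrt\omega$ for some $e\in\mathcal E$, or
\[
\E\cov(c+r\xi)\ge\cov(c+ru)-7\eps .
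\]
\end{lemma}

\begin{proof}
If $r=0$, take $\Phi=0$ and $U=U_0$. Otherwise put $t_x=(|x-c|^2+r^2-d-\nu)/(2r)$. For a unit vector $u$,
\[
|x-c-ru|^2\le d+\nu\quad\Longleftrightarrow\quad\ip{x-c}u\ge t_x .
\]
Let $\pi_x=\Pr[g\ge t_x]$, and let $P_x$ be the polynomial of Lemma~\ref{lem:major} for $t_x$.

\emph{Flagging.} Start with $U=U_0$ and $\Phi=0$. In each round, find $\pE$ that maximizes the concave function
\[
\Psi(\pE)-\lambda\|\Sigma\|_F^2,\qquad\text{where}\quad\Psi(\pE)=\frac1n\sum_{x\in U}\min\big\{1,\ \pE P_x(\ip{x-c}v)\big\},
\]
to within $\eps^2/\lambda$. We have $0\le\Psi\le1$ because $P_x\ge0$. The uniform distribution on the sphere has objective value at least $-\lambda/d\ge-1$. Hence $\lambda\|\Sigma\|_F^2\le4$.

Let $Z=\{x\in U:\Phi_{\pE}(x)\ge\tau\}$. If $\#Z\ge\eps n$, add $\Phi_{\pE}$ to $\Phi$, remove $Z$ from $U$, and start a new round. This happens at most $1/\eps$ times. Otherwise stop. From an orthonormal eigenbasis of the last $\Sigma$, put into $\mathcal E$ both signs of each vector with eigenvalue at least $\omega$.

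\emph{Comparison with $u$.} Consider the last round. For $x\in U\setminus Z$, expand $P_x$ in the Hermite basis and apply Cauchy--Schwarz. This gives $\pE P_x(\ip{x-c}v)\le\E P_x(g)+L\sqrt\tau\le\pi_x+2\eps$. Writing $\bar\pi=\frac1n\sum_{x\in U}\pi_x$, we obtain $\Psi(\pE)\le\bar\pi+3\eps$.

Evaluation at $u$ is a pseudo-expectation, and its value under $\Psi$ is at least $\cov(c+ru)$. Mix it into $\pE$ with weight $\theta=\eps/\lambda$. Concavity of $\Psi$ and near-optimality of $\pE$ give
\[
\theta\big(\cov(c+ru)-\Psi(\pE)\big)-\lambda\big(2\theta\,u^\top\Sigma u+\theta^2\big)\le\eps^2/\lambda .
\]
Thus $\cov(c+ru)\le\bar\pi+5\eps+2\lambda u^\top\Sigma u$. Suppose that $\ip ue\le\sqrt\omega$ for all $e\in\mathcal E$. The large eigenvalues then contribute at most $\omega\tr\Sigma=\omega$ to $u^\top\Sigma u$, and the others contribute at most $\omega$. So $\cov(c+ru)\le\bar\pi+6\eps$.

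\emph{Rounding.} It remains to show that $\Pr[\ip{x-c}\xi\ge t_x]\ge\pi_x-\eps$ for each $x$. If $t_x>t_1$, then $\pi_x\le\eps$. If $t_x<-t_1$, then $|x-c|^2\le d+1$, so $\ip{x-c}\xi$ has variance at most $2$. Chebyshev's inequality then shows that the probability is at least $1-\eps$. If $|t_x|\le t_1$, then $|x-c|^2=d+O_\gamma(1)$. In this case the claim holds for large $d$, since the distribution function of $\sqrt d\,\xi_1$ converges uniformly to the Gaussian one.
\end{proof}

\subsection{Curvature and Volume}

Let $\chi$ equal $0$ on $(-\infty,0]$, $6t^5-15t^4+10t^3$ on $[0,1]$, and $1$ on $[1,\infty)$. It is nondecreasing and $C^2$, with $|\chi''|\le6$.

\begin{lemma}[A dent pays for the bumps]\label{lem:volume}
There is $\Delta=O_\gamma(\sqrt{\log(1/\eta)})$ such that the following holds when $d$ is sufficiently large in terms of $\gamma$. Let $f\ge0$ be $C^2$ with $\|\nabla^2f\|_{\rm op}\le\eta$. Suppose that $f$ vanishes on $B(\chat+y,\Delta+1)$ for at least half of the points $y$ on the sphere $|y|=\sqrt d$. Then for every coordinate $i$, the function
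\begin{equation}\label{eq:F}
F(x)=|x-\chat|^2-d-\nu-f(x)+\tfrac\eta6\,\chi(x_i-\chat_i-t_1)
\end{equation}
defines an $\eta$-round set $K=\{F\le0\}$ with $\vol(K)\le e^{-\nu}\vol(B(0,\sqrt d))$.
\end{lemma}

\begin{proof}
We have $\|\nabla^2F-2I\|_{\rm op}\le2\eta$ and $F(\chat)<0$. So $K$ is $\eta$-round and has $\chat$ in its interior. For $y$ uniform on the sphere, let $\varrho(y)=\max\{t:\chat+ty\in K\}$. In polar coordinates, $\vol(K)/\vol(B(0,\sqrt d))=\E\varrho^d$. Let $\ell(y)$ be the distance from $y$ to the set of sphere points described in the hypothesis.

If $\ell(y)\le\Delta$, then $f$ vanishes on $B(\chat+y,1)$. So $F(\chat+ty)\ge0$ at $t=\sqrt{1+\nu/d}$, and convexity gives $\varrho^d\le e^{\nu/2}$. If in addition $y_i\ge t_1+2$, then $\chi=1$ on this ball. The same argument now gives $\varrho^d\le e^{\nu/2-\eta/12}$.

For general $y$, note that $\nabla f=0$ wherever $f=0$. Hence $f(x)\le\frac\eta2\operatorname{dist}(x,\{f=0\})^2$. Suppose that $w=(\varrho-1)\sqrt d$ is positive. The equation $F(\chat+\varrho y)=0$ gives
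\[
2w\sqrt d+w^2\le\nu+\tfrac\eta2(\ell+w)^2\le\nu+\eta\ell^2+w^2 .
\]
So $\varrho^d\le e^{w\sqrt d}\le e^{\nu/2+\eta\ell^2/2}$. This bound on $\varrho^d$ is trivial when $w\le0$.

For large $d$ we have $\Pr[y_i\ge t_1+2]\ge p_0$. Combining the cases,
\[
\E\varrho^d\le e^{\nu/2}\Big(1-p_0(1-e^{-\eta/12})+\E\big[e^{\eta\ell^2/2}\mathbf 1_{\ell>\Delta}\big]\Big).
\]
The subtracted term is at least $p_0\eta/24=4\nu$. On this sphere, a $1$-Lipschitz function deviates from its mean by $t$ with probability at most $2e^{-\Omega(t^2)}$ \citep[Theorem 5.1.4]{Vershynin}. Since $\ell$ vanishes with probability at least $1/2$, we get $\Pr[\ell\ge t]\le O(1)e^{-\Omega(t^2)}$. As $\eta$ is small, $\E e^{\eta\ell^2}=O(1)$. By Cauchy--Schwarz, the last term is $O(1)e^{-\Omega(\Delta^2)}$, which is at most $\nu$ for a suitable $\Delta$. Thus $\E\varrho^d\le e^{\nu/2}(1-3\nu)\le e^{-\nu}$.
\end{proof}

We now fix the remaining parameters. Choose $C_1$ large in terms of $\gamma$, and then $C_2$ large in terms of $\gamma$ and $C_1$. Set
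\begin{gather*}
m=\lceil C_1/\eta^2\rceil,\qquad M=16(T+12b\sqrt m+9b^2),\qquad\lambda=(C_2/\eta^2)^{4k},\\
\kappa=\nu/(16\sqrt m+3b),\qquad\sigma=\kappa\sqrt\omega .
\end{gather*}
With these choices $\sqrt m\ge20/\eps$ and $M/m\le1/8$. Moreover, $d\ge\lambda$ implies $d\ge m$, $d\ge2(1+M+3b^2)$, and the conditions on $d$ in Lemmas~\ref{lem:flag} and~\ref{lem:volume}.

\begin{lemma}[The bumps are flat and rare]\label{lem:bump}
Let $0\preceq A\preceq I/m$ with $\tr A\le2$. Let $|c|\le2b$ and $|\chat-c|\le b$, and let $\Phi$ be produced by Lemma~\ref{lem:flag} at $c$. Then
\begin{equation}\label{eq:f}
f(x)=M\|x\|_A^2\,\chi(\|x\|_A^2-8)+M\chi(2\Phi(x)/\tau-1)
\end{equation}
satisfies the hypotheses of Lemma~\ref{lem:volume}.
\end{lemma}

\begin{proof}
Let $\zeta(t)=t\chi(t-8)$. Both $\zeta'$ and $\zeta''$ are bounded, and $\zeta''$ is supported on $[8,9]$. The first term of $f$ has Hessian $M(2\zeta'A+4\zeta''Axx^\top A)$. Since $|Ax|^2\le\|x\|_A^2/m$, its norm is $O(M/m)=O_\gamma(\eta/\sqrt{C_1})\le\eta/2$.

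Where $\Phi\le1$, each score in the sum is at most $1$. Lemma~\ref{lem:score}(b) then bounds the gradient and Hessian of $\Phi$ by $O_\gamma(\eta^2/C_2)$. The second term of $f$ is locally constant where $\Phi>\tau$. So its Hessian has norm $O_\gamma(M\eta^2/C_2)\le\eta/2$ everywhere. It also follows that $\min\{\Phi,1\}$ is $O_\gamma(\eta^2/C_2)$-Lipschitz on $\R^d$.

Write $y=\sqrt d\,g/|g|$ with $g\sim N(0,I)$, and consider the events
\[
|y-g|\le3,\qquad\|g\|_A\le2,\qquad\Phi(c+g)\le\tau/4 .
\]
The first fails with probability at most $2/9$, because $|y-g|\le\big||g|^2-d\big|/\sqrt d$. The second fails with probability at most $1/m$, because $\|g\|_A^2$ has mean at most $2$ and variance at most $4/m$. The third fails with probability $O_\gamma(\lambda^{-1/2})$ by Lemma~\ref{lem:score}(a). So all three hold with probability at least $1/2$.

When they hold, every $x\in B(\chat+y,\Delta+1)$ is within $\Delta+4+3b=O_\gamma(1/\eta)$ of both $g$ and $c+g$. Therefore
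\[
\|x\|_A\le2+O_\gamma(1/\sqrt{C_1})\le\sqrt8,\qquad\min\{\Phi(x),1\}\le\tau/4+O_\gamma(\eta/C_2)\le\tau/2 .
\]
Thus $f(x)=0$.
\end{proof}

\subsection{Completing the Proof of Theorem \ref{thm:main}}

\begin{tcolorbox}
\begin{center}\textbf{Algorithm} \textsc{Round\_Body}\end{center}
\textbf{Input:} a multiset $Y$ of $n$ samples, coverage $\delta$, slack $\gamma$, roundness $\eta$\\
\textbf{Output:} an $\eta$-round set $K$
\begin{enumerate}
\item If $d<\lambda$, enumerate the minimum enclosing balls of all sets of at most $d+1$ samples. Return the smallest that contains $(\delta+\eps)n$ samples.
\item \emph{Radii.} List each sample as a candidate ball of radius $0$, with label $0$. For each $y_1\ne y_2$ in $Y$ and $0\le j\le\lceil d/\nu\rceil$, let $R=\frac12|y_1-y_2|e^{j\nu/d}$. Rescale so that $R$ becomes $\sqrt d$. Apply Lemma~\ref{lem:form} to $X=Y\cap B(y_1,2\sqrt d)$ and run Step 3.
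\item \emph{Pivots.} For each $y\in X$ and each power of two $\hat\rho\in[1,9\sqrt d]$, form a grid in $H$ that is a $\hat\rho/(4\sqrt m)$-net of $H\cap B(\Pi y,2\sqrt m\hat\rho)$. For each grid point $z$, move the origin to $o=\Pi_\perp\mu_y+z$. Set $U_0=\{x\in X:\|x\|_A\le3\}$ and run Step 4.
\item \emph{Centers.} Explore a tree with root $c=0$ to depth $\lceil b^2/\sigma^2\rceil$, discarding nodes with $|c|>2b$. At node $c$, for each $r\in\kappa\mathbb Z\cap[0,b]$:
\begin{enumerate}
\item Apply Lemma~\ref{lem:flag} to $(U_0,c,r)$. Add the children $c+\sigma e$ for $e\in\mathcal E$.
\item Draw $\lceil7/\eps\rceil$ random unit vectors $\xi$. For each $\chat=c+r\xi$ and each coordinate $i$, list the set defined by \eqref{eq:F} and \eqref{eq:f}, mapped back to the original coordinates, with label $R$.
\end{enumerate}
\item Among the candidates that contain $(\delta+\eps)n$ samples, return one of least label.
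\end{enumerate}
\end{tcolorbox}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Coverage.} Each of the three occurrences of $\chi$ in $F$ has three polynomial pieces. So every candidate, and every ball, is a Boolean combination of at most $33$ polynomial inequalities of degree at most $20k$. This class has VC-dimension $O((d+1)^{20k})$. With $n=d^{O(1/\gamma^2)}$ samples, all its empirical masses are accurate to within $\eps$ with probability $0.999$. Assume this event. Then any output has coverage at least $\delta$, and $Y^\star=Y\cap B^\star$ has at least $(\delta+\gamma-\eps)n$ points. This settles the case $d<\lambda$.

\emph{Reduction to one good candidate.} By Lemmas~\ref{lem:volume} and~\ref{lem:bump}, \emph{every} candidate with label $R$ is $\eta$-round and has volume at most $e^{-\nu}\vol(B(0,R))$. Let $B(c^\star,R_0)$ be the minimum enclosing ball of $Y^\star$; it is no larger than $B^\star$. If $R_0=0$, a candidate with label $0$ succeeds. Otherwise take $y_1\in Y^\star$, and let $y_2\in Y^\star$ be farthest from it. One of the resulting radii satisfies $R_0\le R\le e^{\nu/d}R_0$. It suffices to find a candidate with this label that contains $(\delta+\eps)n$ samples. After rescaling, $Y^\star\subseteq X\cap B(c^\star,\sqrt d)$.

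\emph{The good pivot.} Take $y,\rho$ from Lemma~\ref{lem:pivot}. Then $1\le\rho\le9\sqrt d$ and $|\Pi(y-c^\star)|\le\sqrt m\rho$. For the value $\hat\rho\in(\rho/2,\rho]$, Step 3 tries a pivot with $|\Pi(o-c^\star)|\le\rho/(4\sqrt m)$. Make this pivot the origin, so that $s(x)=1+\|x\|_A$.

We always have $|\Pi x|\le\sqrt m\,s(x)$. Applying Lemma~\ref{lem:pivot} to $\Pi_\perp w$ shows that for each $w\in\R^d$,
\begin{equation}\label{eq:anyw}
|\ip xw|\le2\sqrt m\,s(x)\,|w|\qquad\text{for all but }2\eps n\text{ points }x\in X.
\end{equation}
For $w=c^\star$ we can say more. If $s(x)\ge\rho/4$, then $|\ip x{\Pi c^\star}|\le s(x)^2$. So \eqref{eq:basic} and Lemma~\ref{lem:pivot} give a subset $Y^\circ\subseteq Y^\star$, missing at most $2\eps n$ points, on which
\begin{equation}\label{eq:local}
|x|^2\le d+2s(x)^2+\tfrac{40}\eps s(x)|c^\star|-|c^\star|^2\le d+Ts(x)^2-\tfrac12|c^\star|^2 .
\end{equation}
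Let $c^\circ=c^\star$ if $|c^\star|\le b$, and let $c^\circ=0$ otherwise. On $U_0$ we have $s\le4$, and $b^2=32T$. In both cases, therefore,
\begin{equation}\label{eq:target}
|c^\circ|\le b\qquad\text{and}\qquad Y^\circ\cap U_0\subseteq B(c^\circ,\sqrt d).
\end{equation}

\emph{The good node.} We follow a path from the root. At node $c$, let $r=\kappa\lfloor|c^\circ-c|/\kappa\rfloor$, and let $u$ be a unit vector along $c^\circ-c$ (arbitrary if $c=c^\circ$). Suppose that $\ip ue>\sqrt\omega$ for some $e\in\mathcal E$. Then $r\ge\kappa$, so $\ip{c^\circ-c}e>\sigma$ and
\[
|c^\circ-(c+\sigma e)|^2<|c^\circ-c|^2-\sigma^2 .
\]
In this case move to $c+\sigma e$. The squared distance to $c^\circ$ starts at $b^2$ or less. So the path stays in $B(0,2b)$ and stops within the depth of the tree.

At the last node, the second alternative of Lemma~\ref{lem:flag} holds. A $[0,1]$-valued random variable is at least its mean minus $\eps$ with probability at least $\eps$. So with probability at least $1-e^{-7}$, one of the sampled centers satisfies
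\begin{equation}\label{eq:rounded}
\cov(\chat)\ge\cov(c')-8\eps,\qquad\text{where }c'=c+ru .
\end{equation}
Note that $|c'-c^\circ|\le\kappa$ and $|\chat|\le3b$.

\emph{Counting covered points.} Let $K_0=\{x:|x-\chat|^2\le d+\nu+f(x)\}$. We count separately inside and outside $U$. By \eqref{eq:target} and \eqref{eq:anyw} with $w=c^\circ-c'$, all but $2\eps n$ points of $Y^\circ\cap U$ satisfy
\[
|x-c'|^2=|x-c^\circ|^2+2\ip x{c^\circ-c'}+|c'|^2-|c^\circ|^2\le d+(16\sqrt m+3b)\kappa=d+\nu .
\]
With \eqref{eq:rounded} and $f\ge0$, this gives $\#(K_0\cap U)\ge\#(Y^\circ\cap U)-10\eps n$.

By \eqref{eq:local} and \eqref{eq:anyw} with $w=\chat$, all but $2\eps n$ points of $Y^\circ\setminus U$ satisfy
\[
|x-\chat|^2\le d+Ts(x)^2+12b\sqrt m\,s(x)+9b^2\le d+\tfrac M{16}s(x)^2 .
\]
If $x\notin U_0$, then $\|x\|_A>3$, so $f(x)\ge M\|x\|_A^2\ge\frac M{16}s(x)^2$. If $x\in U_0\setminus U$, then $\Phi(x)\ge\tau$ and $s(x)\le4$, so $f(x)\ge M\ge\frac M{16}s(x)^2$. In both cases $x\in K_0$. Altogether, $\#(K_0\cap Y)\ge\#Y^\star-14\eps n$.

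\emph{Placing the dent.} We have $f(x)\le M+|x|^2/8\le M+3b^2+|x-\chat|^2/4$. Hence $|x-\chat|^2\le2d$ on $K_0$. By averaging, there is a coordinate $i$ for which at most $2n/t_1^2\le\eps n$ points of $K_0\cap Y$ have $x_i-\chat_i>t_1$. The candidate with this $i$ contains all other points of $K_0\cap Y$. It thus contains at least $(\delta+\gamma-16\eps)n\ge(\delta+\eps)n$ samples, as required.

\emph{Running time.} There are $\mathrm{poly}(n,d,1/\nu)\,m^{O(m)}$ pivots. Each tree has depth $O_\gamma(\eta^{-8k-4})$ and branching factor $O(b/(\kappa\omega))=O_\gamma(\eta^{-8k-2})$. Its size is therefore $\exp(O_\gamma(\eta^{-9k}))$. The work for each node and each $r$ is $\mathrm{poly}(n,d^k)$. When $d<\lambda$, Step 1 takes time $n^{O(\lambda)}=\exp(O_\gamma(\eta^{-9k}))$. This proves the stated bound. For $\eta=(\log d)^{-1/(18k)}$, the exponential factor is $\exp(O_\gamma(\sqrt{\log d}))=d^{o(1)}$.
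\end{proof}

\section{Hardness and Sample Lower Bounds}\label{sec:lower}

\subsection{Hardness of Nearly Proper Learning}

We reduce from gap 3SAT-5. Each clause has three distinct variables, and each variable occurs in five clauses. For some $\eps_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates an $\eps_0$ fraction of the clauses \citep{Feige}. The reduction from gap 3SAT to this problem has linear size. Combine it with the quasi-linear size PCP of \citet{Dinur} and the sparsification lemma \citep{IPZ}. It follows that randomized ETH rules out time $\exp(O(q^{1-a'}))$ on $q$ variables, for every $a'>0$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\xi=10^{-4}$, $\gamma=\min\{\xi,\eps_0/20\}$ and $\delta=8/11-\gamma$. Take a formula on a large number $q$ of variables. Choose a rational $t\in[0.55,0.58]$ with $3t^2=1-\theta/q$ for some $\theta\in[3.5,4]$. Let $s_C\in\{0,\pm1\}^q$ be the signed indicator of clause $C$. Let $\D$ be uniform on the $2q$ points $\pm e_i$ and the $5q/3$ points $ts_C$, padded with zeros to dimension $d$.

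\emph{Completeness.} Let $z\in\{\pm1\}^q$ satisfy the formula, so that $\ip{s_C}z\ge-1$ for all $C$. The ball with center $z/q$ and squared radius $1-1/q$ contains each $z_ie_i$. It also contains each $ts_C$, because $\theta\ge2+2t$. Its mass is at least $8/11$.

\emph{Soundness.} Suppose that a ball of squared radius $1-(1-\xi)/q$ has mass at least $\delta$. After projection, its center is $w/q$ for some $w\in\R^q$. Put $\mu=|w|^2/q$. The ball contains $\pm e_i$ exactly when $\pm2w_i\ge1-\xi+\mu$, so it contains at most one of these two points. Call $i$ \emph{good} if it contains one. The ball holds at least $8q/3-4\gamma q$ points. So all but $4\gamma q$ variables are good, and all but $4\gamma q$ clause points are covered.

Summing over good variables gives $4\mu\ge(1-4\gamma)(1-\xi+\mu)^2$. If $\mu\le0.91$, this implies $(1-\mu)^2\le4\xi+16\gamma$, which is false. So $\mu>0.91$, and $|w_i|\ge0.95$ for every good $i$. A covered clause has $2t\ip{s_C}w\ge\mu+1-\xi-\theta\ge-3$, so $\ip{s_C}w>-2.8$. A clause on good variables that $\operatorname{sgn}(w)$ violates has $\ip{s_C}w\le-2.85$. Hence $\operatorname{sgn}(w)$ violates at most $4\gamma q+20\gamma q<\eps_0\cdot5q/3$ clauses.

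\emph{The test.} Run the learner on $\D$. Accept if the support points in its output have mass at least $\delta$ and fit in a ball of squared radius $1-(1-\xi)/q$. Checking this is a convex quadratic program. By soundness, a NO instance is never accepted. On a YES instance, \eqref{eq:sandwich} puts a successful output inside a ball of squared radius $(1+O(\eta))(1-1/q)$. So we accept provided that $\eta\le c/q$ for a small constant $c$. This holds for some $d=\mathrm{poly}(q)$ in case (a), and for some $d=\exp(O(q^{1/(1+a)}))$ in case (b).
\end{proof}

\subsection{A Lower Bound for Every Output Shape}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
Let $N=\lceil2n/\delta\rceil\le3n/\delta\le d/16$. Let $\D$ be uniform on $N$ independent uniform points of the unit ball. Let $U$ be the $d\times N$ matrix whose columns $u_i$ are their directions. It is distributed as a Gaussian matrix with normalized columns.

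A $d\times N$ Gaussian matrix has least singular value at least $\sqrt d-\sqrt N-t$ with probability at least $1-e^{-t^2/2}$ \citep{DS}. With high probability, its columns have norm at most $1.1\sqrt d$. So for large $d$, the least singular value of $U$ is at least $1/2$ with probability at least $0.9$. In that case $w=U(U^\top U)^{-1}\mathbf 1$ satisfies $\ip w{u_i}=1$ and $|w|^2\le4N$. The ball with center $w/(4N)$ and squared radius $1-1/(4N)$ contains the origin and every $u_i$. By convexity it contains the support of $\D$. Thus $\vol(B^\star)\le e^{-d/(8N)}\vol(B(0,1))$.

Consequently, with probability at least $0.8$, the output has volume at most $Ve^{-d/(8N)}\vol(B(0,1))$ and contains at least $\delta N-n\ge\delta N/2$ support points that were not sampled. Given the sample, the unsampled points are still uniform in the unit ball. By Markov's inequality, this event has probability at most $2Ve^{-d/(8N)}/\delta$. So $V\ge0.4\,\delta e^{d/(8N)}\ge0.4\,\delta e^{\delta d/(24n)}$.
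\end{proof}

\section{Application to Conformal Prediction}

We use the standard split conformal method \citep{VGS}, as \citet{GSSV} do for their ellipsoid.

\begin{proof}[Proof of Theorem~\ref{thm:conformal}]
Run \textsc{Round\_Body} on $Y_1,\dots,Y_n$ with coverage $1-\alpha+\gamma/2$ and slack $\gamma/2$. Let $F$ define its output, or take $F(x)=|x|^2$ if it finds no candidate. Let $\hat t$ be the $\lceil(1-\alpha)(n+1)\rceil$th smallest of $F(Y_{n+1}),\dots,F(Y_{2n})$. The set $\widehat C=\{F\le\hat t\}$ is $\eta$-round.

Given the first half, the values $F(Y_{n+1}),\dots,F(Y_{2n+1})$ are exchangeable, which gives (a). In the i.i.d.\ case, with probability $0.99$ the set $\{F\le0\}$ has the claimed volume and has mass at least $1-\alpha+\gamma/2$. Hoeffding's inequality then gives $\hat t\le0$ with probability $0.99$. In that case $\widehat C\subseteq\{F\le0\}$, which gives (b).
\end{proof}

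\end{document}
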